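# TRAJECTORY SEPARATION NEED NOT COMPOUND: HORIZON-FREE TRANSFER BOUNDS FOR RETRAINING ON PERSISTENT GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a graph that responds to predictions, two models can be compared on common states or along the trajectories they generate. A recent theorem bounds the difference between these comparisons by a term that can grow exponentially in the horizon $T$. We prove a bound that does not depend on $T$. It is $m^{O(d)}$ times the largest logit discrepancy between the models, where $m$ is the number of training nodes and $d$ is the representation dimension.

The bound assumes that features forget their starting point when labels or coefficients are prescribed. Feedback through the outcomes may be strong enough to make the mixing time exponential in $m$. *(i)* A sensitivity inequality for ridge logistic regression verifies the assumption on every graph for the raw representation at the parameters of the original experiments. There the earlier bound grows at least like $3.3^T/T$. *(ii)* Lower bounds show that the exponent of $m$ must grow with $d$, that expected discrepancy cannot replace largest discrepancy, and that some stability assumption is necessary.

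## 1 INTRODUCTION

A deployed classifier can change the features and outcomes on which it is next trained. Anonymous (2027), which we call the source paper, studies this loop on a persistent graph. Its main theorem gives a condition under which an advantage on common states implies lower policy loss. The proof couples two deployments and lets their feature and label differences amplify one another. For the raw representation at the source paper's primary parameters, the amplification factor exceeds $3.3$ per round, and the experiments run for 1,000 rounds.

**Two feedback loops.** Features affect predictions, which move features again. Features also affect training labels, which change the next fit. The second loop can hold the process in one of several regimes for exponentially long, so perturbation bounds based on mixing have constants exponential in $m$. This leads to our question: *Can the trajectory term be bounded for all horizons at once, without paying for the mixing time?*

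It can, provided the first loop is stable. The labels act on the future only through $d$ fitted coefficients. We use this to show that, given the noise, $O(d\log m)$ bits about the current state suffice to reproduce the later labels with constant probability. A process with so little memory can amplify a small bias only polynomially.

**Our contributions. (I) A horizon-free transfer theorem.** Theorem 1 improves the source bound under its original hypotheses. Under a stability condition it removes the dependence on $T$, at a cost polynomial in $m$. **(II) An explicit stability criterion.** For node-local representations, the condition holds when $cL_z<3.17\sqrt\lambda$, whatever the graph and the size of the features. The constant cannot be raised to $3.8$. **(III) Lower bounds.** Theorem 2 gives stable instances that amplify the largest discrepancy by $m^{(d-2)/3}$ and the average expected discrepancy by $e^{\Omega(m)}$.

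## 2 GRAPH FEEDBACK: FRAMEWORK AND EARLIER BOUND

Fix a graph on a set $V$ of $n$ nodes, with disjoint nonempty training and test sets $L$ and $U$. Let $m=|L|$. The matrix $\mathbf N$ averages over neighbors and has zero rows at isolated nodes. Fix $a,\varepsilon\in(0,1]$, $c,\lambda>0$ and $\chi\in\{-1,1\}$, and put $\eta=ac/2$. Write $\sigma$ for the logistic function.

A state consists of features $x\in\mathcal C=\prod_i[b_i-c,b_i+c]$ and binary outcomes. Deploying logits $h_t$ gives

$$x_{t+1}=(1-a)x_t+a\,[\,b+\chi c\tanh(h_t/2)\,],\qquad q_t=\sigma\big((\mathbf I+2\mathbf N)x_{t+1}-\mathbf Nx_t\big).\tag{1}$$

Each node $i$ independently keeps its outcome with probability $1-\varepsilon$ and otherwise redraws it from $\mathrm{Bernoulli}(q_{i,t})$. We condition on the initial state throughout.

**Policies.** Representation $A$ has rows $z_i(x)\in\mathbb R^d$. As in the source paper, we assume that on $\mathcal C$

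$$\|z_i(x)\|_2\le R,\qquad \|z_i(x)-z_i(x')\|_2\le L_z\|x-x'\|_\infty .$$

Let $R_U\le R$ bound the test rows. Given training labels $y\in\{0,1\}^L$, policy $A$ deploys $h_{A,i}=z_i(x)^\top w(x,y)$, where

$$w(x,y)=\arg\min_w\ \frac1m\sum_{i\in L}\Big[\log\big(1+e^{z_i(x)^\top w}\big)-y_iz_i(x)^\top w\Big]+\frac\lambda2\|w\|_2^2 .$$

The logits $h^B_t$ of policy $B$ may be any function of the features and training labels seen so far. This covers a second refitted representation, the fixed classifier and a warm-started neural network.

**Comparisons.** Let $\mathcal R_A,\mathcal R_B$ be the mean test log losses, and let $s^A_t,s^B_t$ be the trajectories from the common initial state. Define

$$J_T(A)=\frac1T\sum_{t=1}^T\mathbb E\mathcal R_A(s_t^A),\qquad \Gamma_T=\frac1T\sum_{t=1}^T\mathbb E[\mathcal R_B(s_t^B)-\mathcal R_A(s_t^B)],$$

and define $J_T(B)$ likewise. The trajectory term is

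$$\Delta_T:=J_T(A)-J_T(B)+\Gamma_T=\frac1T\sum_{t=1}^T\mathbb E[\mathcal R_A(s^A_t)-\mathcal R_A(s^B_t)].$$

The discrepancy at round $t$ is $e_t=\|h_A(s_t^B)-h_t^B\|_\infty$. Put

$$\nu_t=\mathbb Ee_t,\qquad \bar\nu=\frac1T\sum_{t<T}\nu_t,\qquad \nu_*=\max_{t<T}\operatorname{ess\,sup}e_t .$$

**The earlier bound.** For $H_x,H_y,H_u\ge0$ and $M=1-a+\eta H_x$, let

$$\mathfrak C_T(H_x,H_y,H_u)=\frac1T\sum_{t=1}^T\sum_{k<t}\begin{bmatrix}H_x\\H_y+H_u\end{bmatrix}^{\!\top}\begin{bmatrix}M&\eta H_y\\ \frac{\varepsilon(3M+1)}4&1-\varepsilon+\frac{3\varepsilon\eta H_y}4\end{bmatrix}^{t-1-k}\begin{bmatrix}\eta\\ \frac{3\varepsilon\eta}4\end{bmatrix}\nu_k .$$

Theorem 1 of the source paper states that $|\Delta_T|\le C_T$, where $W_0=\sqrt{2\log2/\lambda}$ and

$$C_T=\mathfrak C_T\Big(L_z\Big(W_0+\frac R\lambda+\frac{R^2W_0}{4\lambda}\Big),\ \frac{R^2n}{\lambda m},\ \frac{RW_0n}{|U|}\Big).$$

## 3 ANALYSIS

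We first bound the sensitivity of a single fit and use it to control the feature loop. We then state the transfer theorem.

### 3.1 PROCESS PROPERTIES

Let $\omega\in(0.278,0.28)$ solve $\omega e^{1+\omega}=1$, and set

$$W=\sqrt{\omega/\lambda},\qquad H=L_z\Big(W+\frac{3R}{5\lambda}\Big).$$

**Proposition 1** (Sensitivity of the fit)**.** *Let $w,w'$ be fitted to the same labels on arbitrary rows $(z_i)$ and $(z_i')$. Put $\delta^2=m^{-1}\sum_{i\in L}\|z_i-z_i'\|_2^2$. Then*

$$\|w\|_2\le W,\qquad \|w-w'\|_2\le\frac{3\delta}{5\lambda},\qquad \Big(\frac1m\sum_{i\in L}\big[\sigma(z_i^\top w)-\sigma(z_i'^\top w')\big]^2\Big)^{1/2}\le\frac{\delta}{6.34\sqrt\lambda}.$$

None of these bounds involves the size of the rows. Appendix A.1 gives the proof.

Let $\Psi_w:\mathcal C\to\mathcal C$ be the feature update (1) with logits $z_i(x)^\top w$. Let $\Psi^y(x)=\Psi_{w(x,y)}(x)$ be the update after refitting to labels $y$.

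**Definition** (Replay stability)**.** Numbers $\kappa\ge1$ and $\theta\ge0$ are *replay constants* for $A$ if, for every $t$, the following maps are $\kappa\theta^t$-Lipschitz in $\|\cdot\|_\infty$:

- every composition of $t$ maps $\Psi^y$, with arbitrary label vectors;
- every composition of $t$ maps $\Psi_w$, with arbitrary coefficients of norm at most $W$.

We call $A$ *replay-stable* if it has replay constants with $\theta<1$.

This condition does not involve the outcome mechanism. Call $A$ *node-local* if $\|z_i(x)-z_i(x')\|_2\le L_z|x_i-x_i'|$ for every $i$.

**Proposition 2** (Stability criteria)**.** *(i) The pair $(1,\,1-a+\eta H)$ always gives replay constants, so $A$ is replay-stable if $cH<2$. (ii) A node-local representation is replay-stable if $cL_z<3.17\sqrt\lambda$, with replay constants depending only on $a,c,\lambda,R,L_z$.*

Appendix A.2 gives the proof.

### 3.2 WHEN A COMMON-STATE ADVANTAGE TRANSFERS AT EVERY HORIZON

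A *core* is a set $V^\circ\subseteq V$ that contains $L$ and its neighbors, and whose rows $z_i$ depend only on features in $V^\circ$. The whole of $V$ is always a core. For node-local $A$, the training nodes and their neighbors form one. Write $e_t^\circ,\nu^\circ_t,\bar\nu^\circ,\nu^\circ_*$ for the discrepancies measured on a fixed core. They are at most the full discrepancies.

For replay constants $(\kappa,\theta)$, define

$$K=L_z\Big(W+\frac{3R_U}{5\lambda}\Big)+R_UW,\qquad F=1+R_UW,\qquad \Sigma_T(\nu)=\frac{\kappa\eta}T\sum_{t=1}^T\sum_{k<t}\theta^{t-1-k}\nu_k .$$

The letter $C$ denotes constants that depend only on $a,c,\varepsilon,\lambda,R,L_z,\kappa,\theta$. They do not depend on the graph, $n$, $m$, $d$, $b$, $B$ or $T$.

**Theorem 1** (Horizon-free transfer)**.**

*(i) Let $C_T'=\mathfrak C_T(H,R^2/\lambda,RW)$, so that $C_T'\le C_T$. With no further assumption,*

$$|\Delta_T|\le\min\Big\{C_T',\ \ K\,\Sigma_T(\nu)+FT\sqrt{\varepsilon m}\;\Sigma_T(\nu^\circ)\Big\}.$$

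*(ii) If $A$ is replay-stable, then for every $B$ and every $T$,*

$$|\Delta_T|\le\frac{K\kappa\eta}{1-\theta}\,\bar\nu+\min\Big\{C\sqrt m\,\min(T,e^{Cm})\,\bar\nu^\circ,\ \ (2m)^{Cd}\,\nu_*^\circ\Big\}.\tag{2}$$

*Moreover, the process of $A$ has a unique invariant distribution and converges weakly to it from every state.*

*In either case, $J_T(A)<J_T(B)$ whenever $\Gamma_T$ exceeds the stated bound.*

Appendix B gives the proof.

**Implications.** *(i)* The first part contains the source theorem. Its second expression has exponential rate at most $1-a+\eta H$. Label sensitivity has left the rate, and the dependence on regularization improves from $\lambda^{-3/2}$ to $\lambda^{-1}$.

*(ii)* The raw representation $z_i=(r_i,x_i,1)$, with immutable feature $r_i$, is node-local with $L_z=1$. The source paper's primary parameters are $c=1$ and $a=\varepsilon=\lambda=0.1$, and $1<3.17\sqrt{0.1}$. Hence (2) applies on every graph and against every competitor. For this representation it also settles uniqueness and convergence, which the source paper leaves open. By comparison, standardized features force $R^2\ge3$, which gives $M>3.3$ and $C_T\ge3.3^{T-1}\nu_0/T$.

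*(iii)* The largest discrepancy can be bounded before deployment. If $B$ is refitted on rows within $\delta$ of those of $A$, then Proposition 1 gives $\nu_*\le(W+3R/(5\lambda))\delta$.

*(iv)* Since $|\Gamma_T|\le T^{-1}\sum_{t=1}^T\nu_t$, a large multiple of the full discrepancy generally cannot certify an ordering. This limits $C_T$ too. The large factors in (2) therefore multiply only the discrepancy on the core, which can be small even when the models differ substantially on test nodes outside it.

## 4 LOWER BOUNDS

In the next theorem, $B$ is always an exactly refitted Lipschitz representation, so the instances lie within the source paper's setting. "Parameters" means the quantities on which $C$ depends. The constant $c_0>0$ is independent of $m$ and $T$.

**Theorem 2** (Limits of transfer)**.**

*(i) For each $d\ge3$ there are fixed parameters such that, for arbitrarily large $m$, some replay-stable instance and horizon satisfy*
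$$\Delta_T\ge c_0\,m^{(d-2)/3}\,\nu_*>0 .$$

*(ii) For $d=2$ there are fixed parameters such that, for arbitrarily large $m$ and every $T\in[c_0^{-1}\log m,\ e^{c_0m}]$, some replay-stable instance satisfies*
$$\Delta_T\ge c_0\sqrt m\;T\,\bar\nu>0 .$$

*(iii) Suppose $cL_z>2\sqrt{\lambda/\omega}$, which holds if $cL_z\ge3.8\sqrt\lambda$. Put $\Theta=1-a+\eta L_zW>1$. For every $T$, some node-local instance with $m=d=1$ and $R$ independent of $T$ satisfies*
$$\Delta_T\ge \frac{a\,\Theta^{T-1}}{5T}\,\nu_*>0 .$$

Appendix C gives the constructions. For the parameters in (i), the proof of Theorem 1 yields the exponent $O(d\log d)$, so the exponents match up to a factor $O(\log d)$. Part (ii) shows that the factor $\sqrt m\,T$ in (2) is optimal over an exponentially long range of horizons. Its instances also show that replay stability permits mixing time $e^{\Omega(m)}$.

## 5 RELATED WORK

**Performative prediction and graph feedback.** Perdomo et al. (2020) and Brown et al. (2022) analyze retraining when the whole feedback loop contracts. Farina & Perdomo (2026) and Hardt (2026) obtain stability results beyond weak feedback; their subject is stability of the learner, whereas ours is the loss gap between two deployments. The model, the quantity $\Delta_T$ and the recursion behind $C'_T$ come from Anonymous (2027).

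**Perturbation of Markov chains.** The bounds of Mitrophanov (2005), Rudolf & Schweizer (2018) and Truquet (2020) carry a mixing or coupling time, which can be $e^{\Omega(m)}$ here. Lemma 1 adapts the coupling used by Bressaud et al. (1999) and Truquet. Once replay stability is known, uniqueness and the $e^{Cm}$ bound follow from that method. Identity (7) is the performance-difference identity of Kakade & Langford (2002).

O'Cinneide (1993) bounds the relative error of an invariant distribution through the number of states; see also Thiede et al. (2015) and, for a related limit on finite memory, Hellman & Cover (1970). Here the labels alone have $2^m$ configurations. Lemma 3 is a technical form of O'Cinneide's principle under a Doeblin-type condition, and we do not claim the principle as ours. Its potential is a sum of discrete Tanaka local times and is similar in spirit to an argument of Braverman et al. (2014). What makes the bound polynomial is Lemma 2, which is specific to refitting.

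**Coding and sensitivity.** Lemma 2 borrows the zooming quantizer of Brockett & Liberzon (2000). It also follows the covering argument for finite-dimensional random attractors (Shirikyan & Zelik, 2013). Strong-convexity bounds on a regularized fit are classical (Bousquet & Elisseeff, 2002). Proposition 1 additionally uses the curvature of the logistic loss.

## 6 CONCLUSION

For a replay-stable representation, the gap between the common-state and policy comparisons is at most $m^{O(d)}$ times the largest discrepancy, at every horizon. This holds even when outcome feedback makes mixing exponentially slow, and a polynomial loss is unavoidable.

**Limitations.** The constants $C$ are large, and we do not claim a numerical certificate for the source paper's 400-node experiments. Propagated representations may always serve as $B$. As $A$, they are covered by the horizon-free bound only when replay-stable, which we have not verified at the experimental parameters. The exact node-local threshold between $3.17$ and $3.8$ remains undetermined.

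## REFERENCES

Anonymous. A better fit need not be a better policy: Retraining in persistent graph environments. Submitted to ICLR, 2027.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 43, 2014.

X. Bressaud, R. Fernández, and A. Galves. Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.*, 4, 1999.

R. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 2000.

G. Brown, S. Hod, and I. Kalemaj. Performative prediction in a stateful world. *AISTATS*, 2022.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

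M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

A. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*, 42, 2005.

C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.

A. Shirikyan and S. Zelik. Exponential attractors for random dynamical systems and applications. *Stoch. PDE: Anal. Comp.*, 1, 2013.

E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

L. Truquet. Coupling and perturbation techniques for categorical time series. *Bernoulli*, 26, 2020.

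## A PROOFS FOR THE PROCESS PROPERTIES

### A.1 Proof of Proposition 1

Dividing the rows by $\sqrt\lambda$ and multiplying $w$ by $\sqrt\lambda$ reduces the claims to $\lambda=1$. Negating the rows with label $0$ makes every label $1$. Write $\langle\cdot\rangle$ for the training average, and put

$$M_i=z_i^\top w,\qquad r_i=\sigma(-M_i),\qquad \beta=\|w\|,\qquad \rho^2=\langle r^2\rangle.$$

**Step 1: Constrain the fit.** Stationarity gives $w=\langle rz\rangle$, so $\beta^2=\langle rM\rangle$. The tangent to the exponential at $1+\omega$ gives $1+e^M\ge M/\omega$. Thus $rM\le\omega$, with equality at $M=1+\omega$. This proves the first claim.

Next, $4\rho^2+3\beta^2=\langle\varphi(r)\rangle$ for $\varphi(r)=4r^2+3r\log\frac{1-r}r$. We have $\varphi''(r)=8-3/(r(1-r)^2)\le-49/4$, $\varphi(1/3)<1.138$ and $|\varphi'(1/3)|<1/4$. Hence $\varphi\le1.138+(1/4)^2/(49/2)$, and

$$4\rho^2+3\beta^2\le1.15.\tag{3}$$

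**Step 2: Bound the change in coefficients.** Move the rows along the segment between the two designs, so that $\langle\|\dot z\|^2\rangle=\delta^2$. The fit is smooth by the implicit function theorem, so it suffices to bound derivatives. With $g=-\dot r$ and $E=\langle gz\rangle$,

$$g=\sigma'(M)(\dot z^\top w+z^\top\dot w),\qquad \dot w=\langle r\dot z\rangle-E .$$

Pair the second identity with $\dot w$, and use $-(p+q)q\le p^2/4$ and $\sigma'\le1/4$. This gives $\|\dot w\|^2\le\rho\delta\|\dot w\|+\beta^2\delta^2/16$. By (3) and Cauchy–Schwarz,

$$\|\dot w\|\le(\rho+\beta/4)\delta\le\sqrt{1.15\,(1/4+1/48)}\;\delta\le3\delta/5 .$$

**Step 3: Reduce the last claim to a scalar inequality.** Assume $g\neq0$, and rescale $\dot z$ so that $\langle g^2\rangle=1$. We must show $\delta\ge6.34$. The identities in Step 2 give

$$\langle g^2/\sigma'(M)\rangle+\|E\|^2=\langle\dot z^\top(gw+rE)\rangle .$$

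Put $e=\|E\|$ and $\alpha=|w^\top E|=|\langle gM\rangle|$, so $\alpha\le\beta e$. Since $1/\sigma'(M)=2+2\cosh M\ge4+M^2$, the left side is at least $4+\alpha^2+e^2$. By Cauchy–Schwarz, the right side is at most $\delta\sqrt Y$, where $Y=\beta^2+2\rho\alpha+\rho^2e^2$. It remains to prove, for all nonnegative numbers satisfying (3) and $\alpha\le\beta e$, that

$$6.34\sqrt Y\le4+s^2,\qquad s^2:=\alpha^2+e^2 .$$

**Step 4: Prove the scalar inequality.** If $s^2\ge8$, then $Y\le(\beta+\rho e)^2\le(\beta^2+\rho^2)(1+s^2)$. By (3), $6.34^2\,Y\le16(1+s^2)\le(4+s^2)^2$.

If $s^2<8$, then (3) gives $\rho\beta\le1.15/(2\sqrt{12})$, so $\rho\alpha\le\rho\beta s<1$. For fixed $s$, the quantity $Y=\beta^2+\rho^2s^2+2\rho\alpha-\rho^2\alpha^2$ therefore increases with $\alpha$. We may assume $\alpha=\beta e$, and the claim becomes $6.34(\beta+\rho e)\le4+(1+\beta^2)e^2$. This holds for every $e$ if

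$$(4-6.34\beta)(1+\beta^2)-6.34^2\rho^2/4\ge0 .$$

By (3), $\beta<0.62$ and the left side is at least

$$1.11-6.34\beta+11.53\beta^2-6.34\beta^3=(\beta-0.42)^2(6.2-6.34\beta)+(0.01632-0.013624\beta)+0.0044\beta^2 .$$

Each of the three terms on the right is nonnegative. □

Changing one label changes the training gradient by at most $R/m$. Strong convexity and Proposition 1 thus give

$$\|w(x,y)-w(x',y')\|_2\le\frac{3L_z}{5\lambda}\|x-x'\|_\infty+\frac R\lambda\cdot\frac{\|y-y'\|_1}m.\tag{4}$$

### A.2 Proof of Proposition 2

The update (1) is $\eta$-Lipschitz in the logits. The logits are $L_zW$-Lipschitz in $x$ for fixed $w$. By (4), they are $H$-Lipschitz in $x$ for fixed $y$. This proves (i).

For (ii), each $\Psi_w$ has Lipschitz constant $\theta_0=1-a+\eta L_zW$, and $\theta_0<1$ because $3.17\sqrt\omega<2$. By the last bound of Proposition 1, each $\Psi^y$ contracts the root-mean-square distance on $L$ by the factor

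$$\theta_1=1-a+\frac{acL_z}{3.17\sqrt\lambda}<1 .$$

Take two feature trajectories with the same labels, and let $X_t$ be their sup-norm distance. By the second bound of Proposition 1, their fits at round $t$ differ by at most $3L_z\theta_1^tX_0/(5\lambda)$. Therefore

$$X_{t+1}\le\theta_0X_t+\frac{3\eta RL_z}{5\lambda}\theta_1^tX_0 .$$

Any $\theta\in(\max(\theta_0,\theta_1),1)$ now works with a suitable $\kappa$. □

## B PROOF OF THEOREM 1

We couple processes by *shared noise*. Each node and round has a redraw indicator and a uniform variable, and a redrawn outcome is $1$ when the uniform is below $q_{i,t}$. If two feature trajectories are at sup-norm distance $X_t$, their outcome logits in (1) differ by at most $3X_{t+1}+X_t$. Hence the largest probability $Y_t$ that a given node has different outcomes satisfies

$$Y_{t+1}\le(1-\varepsilon)Y_t+\tfrac\varepsilon4\,\mathbb E(3X_{t+1}+X_t).\tag{5}$$

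We also use the following telescoping bound. Suppose $x_{t+1}=\Psi_t(x_t)$ and $\|x'_{t+1}-\Psi_t(x_t')\|_\infty\le\delta_t$, where all the $\Psi_t$ come from one of the two families defining the replay constants. Replacing one step at a time gives

$$\|x_t-x_t'\|_\infty\le\kappa\theta^t\|x_0-x_0'\|_\infty+\kappa\sum_{k<t}\theta^{t-1-k}\delta_k.\tag{6}$$

### B.1 Proof of part (i)

**Step 1: Obtain $C_T'$.** Couple $A$ and $B$ by shared noise. By (4),

$$\mathbb E\|h_A(s_t^A)-h_A(s_t^B)\|_\infty\le H\,\mathbb EX_t+(R^2/\lambda)Y_t .$$

Hence $\mathbb EX_{t+1}\le(1-a+\eta H)\mathbb EX_t+\eta(R^2/\lambda)Y_t+\eta\nu_t$. The loss is $1$-Lipschitz in the logit, and flipping a test outcome changes it by at most $RW$. So the $t$-th term of $\Delta_T$ is at most $H\,\mathbb EX_t+(R^2/\lambda+RW)Y_t$ in absolute value. Iterating with (5) gives $|\Delta_T|\le C_T'$. Monotonicity of $\mathfrak C_T$ gives $C_T'\le C_T$.

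**Step 2: Average out the test outcomes.** Outcomes outside $L$ never affect the dynamics. Given the training-label history, the test outcomes have mean $v_t$, where $v_{t+1}=(1-\varepsilon)v_t+\varepsilon q_{U,t}$. From now on a state is

$$s=(x,v,y)\in\mathcal C\times[0,1]^U\times\{0,1\}^L,$$

and $P$ is the kernel of $A$ on these states. The loss is affine in the outcome, so under either policy $\mathbb E\mathcal R_A(s_t)=F\,\mathbb Ef(s_t)$, where

$$f(s)=\frac1{F|U|}\sum_{i\in U}\big[\log(1+e^{h_{A,i}})-v_ih_{A,i}\big]\in[0,1].$$

The sup-norm distance between two $v$-sequences obeys the recursion (5) pathwise.

**Step 3: Replay $A$ on the labels of $B$.** Let $\hat s_t=(\hat x_t,\hat v_t,y_t^B)$ start at $s_0$, with $\hat x_{t+1}=\Psi^{y^B_t}(\hat x_t)$ and with $\hat v$ computed from $\hat x$. Let $D_t=\|\hat x_t-x_t^B\|_\infty$, and let $D_t^\circ$ be the same distance on the core. The core coordinates evolve autonomously under $\Psi^y$ and inherit the replay constants. So (6) gives

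$$D_t\le\kappa\eta\sum_{k<t}\theta^{t-1-k}e_k,\qquad D^\circ_t\le\kappa\eta\sum_{k<t}\theta^{t-1-k}e^\circ_k .$$

Summing the recursion for $v$ gives $\sum_{t=1}^T\|\hat v_t-v_t^B\|_\infty\le\sum_{t=1}^TD_t$. The states $\hat s_t$ and $s_t^B$ have the same labels, so (4) yields

$$\frac FT\sum_{t=1}^T\mathbb E|f(\hat s_t)-f(s_t^B)|\le K\,\Sigma_T(\nu).$$

**Step 4: Compare the replay with $P$.** Given the past, the components $\hat x_{t+1},\hat v_{t+1}$ are exactly those prescribed by $P(\hat s_t,\cdot)$. Only the law of the new training labels differs. Their outcome logits are shifted by at most $\zeta_t=3D^\circ_{t+1}+D_t^\circ$.

A logit shift of size $\zeta$ changes each Bernoulli probability by a factor in $[e^{-\zeta},e^{\zeta}]$. It has relative entropy at most $\zeta^2/8$, which becomes $\varepsilon\zeta^2/8$ after mixing with the retained label, by convexity. Consequently, the conditional law of $\hat s_{t+1}$

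- has density in $[e^{-m\zeta_t},e^{m\zeta_t}]$ with respect to $P(\hat s_t,\cdot)$;
- is within $\sqrt{\varepsilon m}\,\zeta_t/4$ of $P(\hat s_t,\cdot)$ in total variation, by Pinsker's inequality.

Put $u_r=\sum_{j<r}P^jf$. Since $u_r=f+Pu_{r-1}$, telescoping gives

$$\sum_{t=1}^T\big[\mathbb Ef(\hat s_t)-P^tf(s_0)\big]=\sum_{t=0}^{T-1}\mathbb E\big[u_{T-t}(\hat s_{t+1})-Pu_{T-t}(\hat s_t)\big].\tag{7}$$

Write $\operatorname{osc}u=\sup u-\inf u$. Since $\sum_{t<T}\zeta_t\le4\sum_{t=1}^TD_t^\circ$, the total-variation bound and Step 3 give

$$|\Delta_T|\le K\,\Sigma_T(\nu)+F\sqrt{\varepsilon m}\;\Sigma_T(\nu^\circ)\,\max_{r\le T}\operatorname{osc}u_r.\tag{8}$$

Finally, $\operatorname{osc}u_r\le r$. □

### B.2 Coupling two copies of the refitting process

Assume from now on that $\theta<1$. Put $\vartheta=(1+\max(\theta,1-\varepsilon))/2$ and $\|s-s'\|=\|x-x'\|_\infty+\|v-v'\|_\infty$.

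**Lemma 1** (Eventual agreement)**.** *Run two $P$-chains from $s,s'$ with shared noise.*

*(a) If $y=y'$, their labels ever differ with probability at most $Cm\|x-x'\|_\infty$. Until they do, $\|s_t-s_t'\|\le C\vartheta^t\|s-s'\|$.*

*(b) For every $r$, $\operatorname{osc}u_r\le e^{Cm}$. If $y=y'$, then $|u_r(s)-u_r(s')|\le e^{Cm}\|s-s'\|$.*

*(c) The full process of $A$ has a unique invariant distribution and converges weakly to it from every state.*

*Proof.* **Step 1: Start from equal labels.** If the labels agree through round $t$, then $X_j\le\kappa\theta^jX_0$ for $j\le t+1$. They first differ at round $t+1$ with probability at most $m\kappa\theta^tX_0$. Summing over $t$, and using the recursion for $v$, proves (a).

**Step 2: Start from arbitrary states.** Two redraws whose logits differ by $\zeta$ agree with probability $\min(q,q')+\min(1-q,1-q')\ge e^{-\zeta}$. Outcome logits always differ by at most $8c$, so all labels agree at round $1$ with probability at least $(\varepsilon e^{-8c})^m$. Given agreement in rounds $1,\dots,t$, they agree at round $t+1$ with probability at least $\exp(-8cm\kappa\theta^{t-1})$.

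The labels therefore agree in all rounds $t\ge1$ with probability at least $e^{-Cm}$. By the strong Markov property, the number $Z$ of rounds with unequal labels has $\mathbb EZ\le e^{Cm}$.

**Step 3: Sum the differences.** Restart the replay bound after each round with unequal labels. This gives $\sum_tX_t\le2c\kappa(1+Z)/(1-\theta)$. It follows that $\sum_t|f(s_t)-f(s_t')|\le C(1+Z)$, whose expectation is at most $e^{Cm}$. This bounds $\operatorname{osc}u_r$.

If $y=y'$, split the same sum at the first disagreement. By (a), the earlier part is at most $C\|s-s'\|$, and the later part has expectation at most $Cm\|s-s'\|e^{Cm}$. This proves (b).

Finally, $\mathbb EX_t\to0$, so (5) gives $Y_t\to0$, now including all nodes. The laws from any two initial states thus merge weakly. The full process is Feller on a compact space and has an invariant distribution (Anonymous, 2027, Proposition 2). Starting one copy from it proves (c). □

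Inserting $\operatorname{osc}u_r\le\min(T,e^{Cm})$ and $\Sigma_T(\nu)\le\kappa\eta\bar\nu/(1-\theta)$ into (8) proves the first alternative in (2). The next two subsections prove the second.

### B.3 Refitting has polynomial memory

**Lemma 2** (Polynomial domination)**.** *There are positive integers $k\le Cm$ and $N\le(2m)^{Cd}$, and a probability measure $\mu$ on states, such that for all $s$, all $r$ and all $-\infty\le l<l'\le\infty$,*

$$P^k\big(s,\{l+1<u_r<l'-1\}\big)\le N\,\mu(l<u_r<l')+\tfrac14.\tag{9}$$

*Proof.* **Step 1: Define steered processes.** Fix a reference state and an integer $k_0\ge1$, to be chosen below. For a code $g=(g_0,\dots,g_{k_0-1})\in(\mathbb Z^d)^{k_0}$, let $s^g_t$ start at the reference state. In rounds $t<k_0$ it deploys the projection of

$$w(x_t^g,y_t^g)+\vartheta^tg_t/\sqrt d$$

onto the ball of radius $W$. From round $k_0$ on it follows $P$. All these processes share their noise with a $P$-chain $s_t$ started at $s$. For each fixed $g$, the law of $s^g$ does not depend on $s$.

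**Step 2: Choose a code that tracks the chain.** Choose $g_t$ successively, by rounding each coordinate of

$$\sqrt d\,\vartheta^{-t}\big[w(x_t,y_t)-w(x^g_t,y^g_t)\big]$$

toward zero. The two deployed coefficient vectors then differ by at most $\vartheta^t$. Apply (6) to the maps $\Psi_w$ with $\delta_t=\eta R\vartheta^t$. This gives $\|x_t-x_t^g\|_\infty\le C\vartheta^t$ surely, for $t\le k_0$.

The code is adapted to the noise, so (5) gives $\mathbb E\|y_t-y_t^g\|_1\le Cm\vartheta^t$ for $t\le k_0$. By (4),

$$\mathbb E\|g_t\|_1\le d\,\vartheta^{-t}\,\mathbb E\|w(x_t,y_t)-w(x_t^g,y_t^g)\|_2\le C_1d,$$

where the constant $C_1\ge1$ does not depend on $k_0$.

**Step 3: Count the codes.** Let $\beta=8C_1$ and $\mathcal G=\{g:\|g\|_1\le\beta dk_0\}$. By Markov's inequality, the chosen code lies in $\mathcal G$ with probability at least $7/8$. Moreover,

$$N:=|\mathcal G|\le e^{dk_0}\sum_{g}e^{-\|g\|_1/\beta}\le\big(e(1+2\beta)\big)^{dk_0}.$$

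**Step 4: Lock the labels together.** By Step 2 and Lemma 1(a), the labels of $s_t$ and $s_t^g$ differ in some round $t\ge k_0$ with probability at most $Cm\vartheta^{k_0}$. Choose $k_0=\log m/\log(1/\vartheta)+O(1)$ to make this at most $1/8$. Then $N\le(2m)^{Cd}$.

If the labels agree from round $k_0$ on, then $\|s_{k_0+j}-s^g_{k_0+j}\|\le C\vartheta^j$. By Lemma 1(b), there is a deterministic $k\le Cm$ for which this implies $|u_r(s_k)-u_r(s_k^g)|\le1$ for every $r$.

Thus, outside an event of probability $1/4$, some $g\in\mathcal G$ satisfies this inequality. Let $\mu$ be the average of the laws of $s_k^g$ over the fixed codes $g\in\mathcal G$. A union bound over $\mathcal G$ gives (9). □

### B.4 From domination to time averages

**Lemma 3** (Time averages under relative error)**.** *Assume (9), and suppose $\operatorname{osc}u_r\le\Omega$ for all $r$, with $\Omega\ge2$. Put $\ell=k\lceil\log_2\Omega\rceil$. Suppose $\hat s_0=s_0$ and that, for $t<T$, the conditional law of $\hat s_{t+1}$ given the past has density in $[e^{-\delta},e^\delta]$ with respect to $P(\hat s_t,\cdot)$. Then*

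$$\Big|\frac1T\sum_{t=1}^T\big[\mathbb Ef(\hat s_t)-P^tf(s_0)\big]\Big|\le530\,N\ell\delta .$$

*Proof.* Let $Q=4N$. The left side is at most $1$, so we may assume $Q\ell\delta\le1/20$. Then $e^{\ell\delta}-1\le1/(10Q)$.

**Step 1: Place levels at quantiles.** For $1\le i\le Q$, let $l_i(r)=\inf\{l:\mu(u_r\le l)\ge i/Q\}$. If an open interval contains no level, then $u_r$ lies in it with $\mu$-probability at most $1/Q$. Define

$$\Phi_r(s)=\sum_i|u_r(s)-l_i(r)|\le Qr,\qquad \mathsf d_r(s)=\min_i|u_r(s)-l_i(r)|\le\min(r,\Omega).$$

For $r\ge\ell$, both $u_r-u_{r-\ell}$ and $l_i(r)-l_i(r-\ell)$ lie in $[0,\ell]$. So replacing $r$ by $r-\ell$ changes each $u_r(s)-l_i(r)$ by at most $\ell$.

**Step 2: Introduce local times.** Fix $r\ge\ell$ and run $P$ from $s$. The sequence

$$M_j=\sum_{i<j}f(s_i)+u_{r-j}(s_j),\qquad0\le j\le\ell,$$

is a martingale with $M_0=u_r(s)$ and $|M_j-u_r(s_j)|\le\ell$. Put

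$$G_r(s)=\mathbb E|M_\ell-M_0|,\qquad \mathsf t(l)=\mathbb E|M_\ell-l|-|M_0-l|\ge0,\qquad \Lambda_r(s)=\sum_i\mathsf t(l_i(r)).$$

The triangle inequality through the level nearest $M_0$ gives

$$G_r\le\Lambda_r+2\mathsf d_r.\tag{10}$$

By Step 1, $\Phi_{r-\ell}(s_\ell)$ is within $2Q\ell$ of $\sum_i|M_\ell-l_i(r)|$. Therefore

$$\Lambda_r\le P^\ell\Phi_{r-\ell}-\Phi_r+2Q\ell,\qquad \mathbb E|\Phi_{r-\ell}(s_\ell)-\Phi_r(s)|\le Q\,(G_r(s)+2\ell).\tag{11}$$

**Step 3: Show that the martingale reaches a level.** Let $l^-\le M_0<l^+$ be the adjacent levels, with $\pm\infty$ for a missing one. Let $\tau$ be the first $j\ge0$ with $M_j\notin(l^-+2\ell,\,l^+-2\ell)$.

If $\tau>\ell$, then $u_r(s_j)\in(l^-+1,\,l^+-1)$ for all $j\le\ell$. By (9), each block of $k$ steps ends in this interval with conditional probability at most $1/2$. Hence $\Pr(\tau>\ell)\le1/\Omega$.

Suppose $l^-$ is finite, and let $\mathcal E=\{\tau\le\ell,\ M_\tau\le l^-+2\ell\}$. Optional stopping gives $\mathbb E[(M_\ell-l^-)\mathbf 1_{\mathcal E}]\le2\ell$. Also $\mathsf t(l^-)=2\,\mathbb E(l^--M_\ell)_+$. Since $|p|=p+2(-p)_+$,

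$$\mathbb E\big[|M_\ell-l^-|\mathbf 1_{\mathcal E}\big]\le2\ell+\mathsf t(l^-).$$

The same argument applies at $l^+$. Combining the three cases gives $\mathbb E\,\mathsf d_r(s_\ell)\le1+5\ell+\Lambda_r(s)$. By Step 1,

$$P^\ell\mathsf d_{r-\ell}\le\Lambda_r+7\ell.\tag{12}$$

**Step 4: Sum along the perturbed process.** Let $\mathbf G,\boldsymbol\Lambda,\mathbf D$ be the sums over $0\le t\le T-\ell$ of the expectations of $G_r,\Lambda_r,\mathsf d_r$ at $\hat s_t$, with $r=T+1-t$. The conditional law of $\hat s_{t+\ell}$ is within a factor $e^{\pm\ell\delta}$ of $P^\ell(\hat s_t,\cdot)$.

Bound the first $\ell$ terms of $\mathbf D$ by $T+1$ each, and the others by (12) and $e^{\ell\delta}\le2$. This gives $\mathbf D\le2\boldsymbol\Lambda+16\ell T$. By (10),

$$\mathbf G\le5\boldsymbol\Lambda+32\ell T .$$

In the first inequality of (11), replace $P^\ell$ by the conditional law of $\hat s_{t+\ell}$. By the second inequality, this costs at most $(G_r+2\ell)/10$. The $\Phi$-terms then telescope, leaving at most $\ell$ positive terms, each at most $Q(T+1)$. Hence

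$$\boldsymbol\Lambda\le5Q\ell T+\mathbf G/10 .$$

Together these bounds give $\mathbf G\le50Q\ell T+64\ell T\le264N\ell T$.

**Step 5: Apply the telescoping identity.** The function $u_{T-t}-Pu_{T-t}(\hat s_t)$ has mean zero under $P(\hat s_t,\cdot)$. So the $t$-th term on the right of (7) is, in absolute value, at most $e^\delta-1\le2\delta$ times the expected mean absolute value of this function.

For $t\le T-\ell$, that mean absolute value is $\mathbb E|M_1-M_0|\le G_{T+1-t}(\hat s_t)$. For later $t$ it is at most $\ell$. The total is at most $2\delta(\mathbf G+\ell T)\le530N\ell\delta T$. □

**Completion of the proof of Theorem 1.** By Steps 3 and 4 of Appendix B.1, the replay satisfies the hypothesis of Lemma 3 with

$$\delta=\frac{4m\kappa\eta\,\nu_*^\circ}{1-\theta}.$$

Lemmas 1 and 2 give $\Omega=e^{Cm}$ and $\ell\le Cm^2$. Therefore

$$|\Delta_T|\le K\,\Sigma_T(\nu)+CNm^3\nu_*^\circ,$$

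which proves the second alternative in (2). □

The exponent of $m$ obtained here is $3+d\log(e(1+16C_1))/\log(1/\vartheta)$. The constant $C_1$ is polynomial in $R$, $L_z$ and $\kappa$ when the other parameters are fixed.

## C PROOF OF THEOREM 2

### C.1 A graph that iterates a given map

Let $G:\mathbb R^k\to[-\frac1{20},\frac1{20}]^k$ be Lipschitz in the sup norm, with an absolute constant. Take $a=c=\varepsilon=\lambda=\chi=1$, $d=k+1$ and $m=2km_0$ with $m_0$ even. Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis, and put $\bar w=W/\sqrt2$. The graph has the following nodes.

- There are $m/2$ isolated training *anchors* with row $(1+\omega)\mathbf e_0/\bar w$.
- There is one isolated test node with row $\mathbf e_k$.
- For each $1\le j\le k$, there is a group of $m_0$ training nodes with row $\mathbf e_j$.
- Each node of group $j$ has exactly two neighbors: a *reader* $r_j$ with row $-\mathbf e_j$, and a *writer* $o_j$ whose row is defined below.

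Start at $x_0=b$. Anchors and the test node start with outcome $1$. Choose their $b_i$ so large that they all keep it through round $T$, except with probability $1/(mT)$. This event changes $\Delta_T$ and $\sum_t\nu_t$ by $O(1/m)$, so we treat these outcomes as frozen. All other nodes have $b_i=0$.

Let $S_{j,t}$ be the mean of $2y_{i,t}-1$ over group $j$. Start with $S_0=0$, and put $S_{-1}=0$. The fit separates over coordinates and gives $w_0=\bar w$ and $S_j=4kw_j+\tanh(w_j/2)$. Since $x_{r_j,t}=-\tanh(w_{j,t-1}/2)\in[-\frac18,\frac18]$ for $t\ge1$, there is an $O(k)$-Lipschitz function $\mathsf S$ of the reader features with $\mathsf S(x_t)=S_{t-1}$ for all $t\ge0$.

Give writer $o_j$ the row $2\operatorname{artanh}(\phi_j(x))\,\mathbf e_0/\bar w$, where $\phi_j(x)$ is

$$\tfrac12(x_{r_j}+x_{o_j})+2\operatorname{artanh}G_j(\mathsf S(x)),\quad\text{clipped to }[-\tfrac12,\tfrac12].$$

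Then $x_{o_j,t+1}=\phi_j(x_t)$. The clipping is never active along the trajectory, because $\frac12(\frac18+\frac12)+2\operatorname{artanh}\frac1{20}<\frac12$. A group node's own feature cancels that of its reader, so its outcome logit is

$$x_{o_j,t+1}-\tfrac12(x_{r_j,t}+x_{o_j,t})=2\operatorname{artanh}G_j(S_{t-1}).$$

Thus, *given the past, $S_{t+1}$ has mean $G(S_{t-1})$, and its coordinates are independent averages of $m_0$ independent signs.* Even and odd rounds form two separate chains. The test loss is a bounded decreasing function of $S_{k,t}$, with slope bounded away from zero independently of $m$.

We check replay stability. The training rows are constant, so each $\Psi^y$ is some $\Psi_w$. One application of $\Psi_w$ makes all non-writer features constant. Given those features, each writer's update depends only on its own feature, with Lipschitz constant at most $\frac W{\bar w}\cdot\frac43\cdot\frac12<0.95$. We may therefore take $\theta=0.95$, $R=4$ and $L_z,\kappa=O(d)$.

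If $B$ is built in the same way from a map $\widetilde G$, then $\nu_*=O(\sup\|G-\widetilde G\|_\infty)$.

### C.2 Proof of part (i)

We make $S_t$ follow an unbiased walk along a very long path. Policy $B$ adds a very small drift.

**Step 1: Build the path.** Let $k=d-1\ge2$, $\xi=m^{-1/3}$ and $n_0=\lfloor1/(20\xi)\rfloor$. Traverse the grid $\xi\{-n_0,\dots,n_0\}^k$ back and forth, layer by layer, with the last coordinate nondecreasing. Parametrize this self-avoiding path by arclength as $\gamma:[-\Lambda,\Lambda]\to\mathbb R^k$, and keep $\gamma$ constant beyond the endpoints. Then

$$\gamma(0)=0,\qquad\Lambda\asymp m^{(k-1)/3},\qquad\gamma_k(\psi)=\frac{\psi}{20\Lambda}+O(\xi).$$

**Step 2: Decode the position without bias.** Let $\alpha$ equal $1$ on $[-\xi/8,\xi/8]$, vanish outside $[-\xi/4,\xi/4]$, and be linear in between. At the vertex $\gamma(i\xi)$, let $p$ and $q$ be the coordinates of $S-\gamma(i\xi)$ along the incoming and outgoing directions. Put $q=0$ if the path does not turn there. Within sup-distance $\xi/16$ of the half-edges at this vertex, define

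$$\pi(S)=i\xi+p\,\alpha(q)+q\,\alpha(p).$$

Neighborhoods of two half-edges meet only if the half-edges share an endpoint. Near the midpoint of an edge, both applicable formulas reduce to arclength along that edge. So $\pi$ is well defined on the resulting tube.

Near an incoming half-edge, $\pi=i\xi+p+q\,\alpha(p)$. Suppose $S$ has independent coordinates and its mean is a point $\gamma(\psi)$ of that half-edge. Then this expression has expectation exactly $\psi$, because $q$ is centered and independent of $p$. Its variance is $O(1/m_0)$ for the averages of Appendix C.1. Outgoing half-edges are symmetric.

**Step 3: Define the maps.** Put $T=\lfloor\Lambda^2\rfloor$ and $\delta=\Lambda/T$. On the tube, let $G=\gamma\circ\pi$ and $\widetilde G=\gamma\circ(\pi+\delta)$.

The map $G$ has an absolute Lipschitz constant. Points closer than $\xi/8$ lie near equal or adjacent half-edges, where $\pi$ is given by one $O(1)$-Lipschitz formula. For points farther apart, use $\|G(S)-S\|_\infty=O(\xi)$. The map $\widetilde G$ is also Lipschitz. By McShane extension and coordinatewise clipping, extend both to maps from $\mathbb R^k$ into the cube that differ by at most $\delta$. Then $\nu_*=O(1/\Lambda)$.

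**Step 4: Compare the walks.** The horizon $T$ is polynomial in $m$, while $m_0\xi^2\asymp m^{1/3}$. By Hoeffding's inequality, every $S_t$ with $t\le T$ is within $\xi/16$ of its conditional mean, with probability $1-o(1)$.

Consider either parity chain, until this fails or an endpoint is reached. By Step 2, the position $\pi(S_t)$ agrees with a martingale under $A$, and with a martingale plus drift $\delta$ per step under $B$. The martingale has total variance $O(T/m_0)=o(\Lambda^2)$, and the total drift is $(\frac12+o(1))\Lambda$. By Kolmogorov's inequality, with probability $1-o(1)$ no endpoint is reached and, uniformly in $t\le T$,

$$S_{k,t}=o(1)\ \text{ under }A,\qquad S_{k,t}=\frac t{40T}+o(1)\ \text{ under }B .$$

Hence $\Delta_T$ is bounded below by a positive constant, while $\nu_*=O(m^{-(d-2)/3})$. □

### C.3 Proof of part (ii)

Take $k=1$ and $\beta=\beta_0/\sqrt m$, where $\beta_0$ is a large constant. Let $G(S)$ be $4S-\beta$ clipped to $[-\frac1{20},\frac1{20}]$.

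For $B$, add $2\beta(1-2|x_i-b_i|)_+$ before clipping, where $i$ is an anchor. After round $0$ we have $x_i-b_i=\tanh((1+\omega)/2)>1/2$, so this term vanishes. The policies thus differ only at round $0$, and $\bar\nu=O(1/(T\sqrt m))$.

The even chains have the same law under both policies. The mean of $S_1$ is $-\beta$ under $A$ and $\beta$ under $B$.

Suppose a conditional mean $\mu$ has $|\mu|\ge\beta$, and the realized value is within $|\mu|/4$ of it. Then the next mean of that chain has the same sign and magnitude at least $\min(2|\mu|,\frac1{20})$. By Hoeffding's inequality, this tracking fails in some odd round up to $T$ with probability at most

$$2\sum_{j\ge0}e^{-4^j\beta_0^2/64}+2Te^{-m/25600}.$$

This is as small as we wish when $\beta_0$ and $m$ are large and $T\le e^{c_0m}$ with $c_0$ small.

Otherwise, in every odd round after the first $O(\log m)$, we have $S_t\le-3/80$ under $A$ and $S_t\ge3/80$ under $B$. For $T\ge c_0^{-1}\log m$, it follows that $\Delta_T$ is at least a positive constant, which proves the claim. From round $1$ on, both trajectories follow the transition of $A$. That process has therefore not mixed by round $T$. □

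### C.4 Proof of part (iii)

Take $\chi=1$, one training node, one test node and no edges. Start at $x_0=b$ with both outcomes equal to $1$. The training row is the constant $(1+\omega)/W$, so the fit is $W$ for label $1$ and $-W$ for label $0$.

The test node has reference feature $1$. Its row is $L_z(x-1)$ under $A$ and $L_z(x-1+\delta)$ under $B$, so $\nu_*=L_zW\delta$. Under $A$, the test feature stays at $1$ and the loss is $\log2$.

Suppose first that the training label stays at $1$. Under $B$, as $\delta\downarrow0$, the test feature is $1+\delta p_t+o(\delta)$, where

$$p_0=0,\qquad p_{t+1}=\Theta p_t+\eta L_zW .$$

Since $\eta L_zW>a$, we have $p_t\ge0$ and $p_T\ge a\Theta^{T-1}$. The test outcome has mean $v_t\ge\sigma(1)>0.73$. Hence

$$\log2-\mathbb E\mathcal R_A(s_t^B)=(v_t-\tfrac12)\,L_zW\delta\,p_t+o(\delta)\ge0.23\,p_t\,\nu_*+o(\delta).$$

Fix $\delta$ small enough that the time average is at least $0.22\,a\Theta^{T-1}\nu_*/T$. Now let the training node's reference feature tend to infinity. Its label then stays at $1$ through round $T$ with probability tending to one. The loss is bounded, so the stated inequality holds for a sufficiently large finite value. □
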